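# Warded Datalog$^\pm$: Bag Semantics via Cores

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bertossi, Gottlob and Pichler represent duplicates by tuple identifiers that are invented in the chase of a warded Datalog$^\pm$ program. The resulting multiplicities depend on how the program is written and on which chase is run. We count in the *core* instead. Our main result concerns any fixed warded program, with arbitrary rule heads and stratified ground negation. Given a database without nulls, one can decide in polynomial time whether the chase has a finite core. If it does, one can compute in polynomial time a compressed representation of the core and all its multiplicities. This holds although the chase may be infinite and the core exponentially large. We then determine what finite cores can count. On ordered databases, they express exactly the bag queries computable in polynomial time. If auxiliary predicates are discarded before the core is taken, they express exactly the computable bag queries with finite multiplicities, without any order, and finiteness of the core becomes undecidable.

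## 1 Introduction

Practical query languages return bags, while the logics behind them speak about sets. Bertossi, Gottlob and Pichler [6] connect the two for Datalog. They let an existential quantifier invent a tuple identifier (tid) for each derived atom, and take the number of tids in the chase as its multiplicity. This reproduces the derivation-tree semantics of [17] inside *warded* Datalog$^\pm$, the tractable language underlying the Vadalog system [4, 5].

Their aim is a model-based account of duplicates. However, the models of a program do not determine the number of tids in its chase. That number changes when a rule is written twice, or when an engine skips a redundant rule application. The models do determine the *core*, the smallest universal model [8, 10], which has been used to interpret both counting [2] and negation [9]. Asking how many nulls $u$ satisfy $P(u;\bar a)$ in the core is also an invariant form of the question with which [6] closes. Our goal is to decide whether the core of a warded program is finite, and to count in it. Libkin's impossibility results for declarative bag semantics [15] concern Tarskian rules for the connectives and do not exclude this approach.

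Cores can be computed in polynomial time (data complexity) for source-to-target dependencies [10], weakly acyclic rules [11], and rules whose Skolem chase always terminates [16]. In these cases the chase itself has polynomial size. The closest result to ours is due to Hernich [12]. For fixed guarded rules, he decides in polynomial time whether a finite universal model exists, and outputs one if so. Those cores again have polynomial size, and guarded rules do not contain Datalog. Leclère et al. [14] decide core chase termination for linear rules with single-atom heads, and note that larger heads require an extension of their techniques.

Warded programs combine three difficulties. The chase may be infinite, a finite core may be too large to write down, and heads cannot be split with auxiliary predicates because this changes the core. We show that the problem is nevertheless tractable. We assemble the core from polynomially many reusable pieces. Choosing the subpieces of a piece is a covering problem, and the main step of the proof shows that a greedy rule solves it exactly.

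**Structure and main results.** Section 2 fixes notation, and Section 6 lists open questions. Full proofs are in the appendix.

- In Section 3, we define the core-based bag semantics.
- In Section 4, we prove that finiteness of the core, and multiplicities in a finite core, are computable in polynomial time (data complexity).
- In Section 5, we characterize the bag queries that finite cores define, on ordered databases with all predicates visible and on arbitrary databases with some predicates hidden. Both settings include multiset difference and minimum intersection, which the translation of [6] leaves out.

## 2 Preliminaries

Terms are constants, nulls and variables. An *instance* is a set of atoms without variables, and a *database* is a finite instance without nulls. Homomorphisms fix constants. Two instances are *equivalent* if each has a homomorphism to the other. For Datalog and conjunctive queries (CQs), see [1].

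### 2.1 Warded Datalog$^\pm$

A rule has the form $\exists \bar z\, H \leftarrow B$, where the head $H$ is a finite set of atoms. Rules may mention constants.

The *affected* positions of a program form the least set that contains the positions of existential variables, as well as the head positions of every variable whose positive body occurrences are all affected. A body variable is *harmless* if it has a positive occurrence at a non-affected position. It is *dangerous* if it is not harmless and occurs in the head. A program is *warded* if each rule with dangerous variables has a positive body atom, its *ward*, that contains all of them and shares only harmless variables with the rest of the body.

Warded programs may use *stratified ground negation*: negation is stratified, and negated atoms contain only constants and harmless variables.

We write $\mathit{Chase}(\Pi,D)$ for the oblivious chase. It proceeds stratum by stratum and applies each rule once for every match of its body. Harmless variables are always matched to constants. For stratification and query answering, a rule with several head atoms is routed through a fresh predicate holding all head variables. Atoms of that predicate are not part of $\mathit{Chase}(\Pi,D)$.

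**Fact 1** ([4], see also [5]). CQ answering over $\mathit{Chase}(\Pi,D)$ is decidable for warded $\Pi$. For a fixed program and CQ, the answers consisting of constants can be computed in time polynomial in $D$.

### 2.2 Cores

A finite instance is a *core* if all its endomorphisms are injective. Every finite instance is equivalent to a core, which is unique up to isomorphism [10].

**Fact 2.** Let $M$ be a finite core equivalent to an instance $T$. Every homomorphism $M\to T$ is injective and sends nulls to nulls. Up to renaming, $M\subseteq T$, and some homomorphism $T\to M$ is the identity on $M$.

Indeed, every composition $M\to T\to M$ is an automorphism.

If $\mathit{Chase}(\Pi,D)$ is equivalent to a finite instance, we say that it *has a finite core*, denoted $\mathit{Core}(\Pi,D)$. For $\Pi$ without negation, this happens iff $\Pi\cup D$ has a finite universal model, iff the core chase terminates [8].

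## 3 Core-Based Bag Semantics

As in [6], a tid is placed in an extra first position. We give the duplicates of the input distinct *constants* as tids, so that homomorphisms cannot merge them. The input is thus an ordinary database.

**Definition 3.** Suppose that $\mathit{Chase}(\Pi,D)$ has a finite core. The *core multiplicity* of $P(\bar a)$ is the number of nulls $u$ with $P(u;\bar a)\in \mathit{Core}(\Pi,D)$.

For programs without negation, this number is invariant under logical equivalence.

**Example 4.** Let $D=\{R(t_1;a,b),R(t_2;a,b)\}$. The rule $\exists z\,P(z;x)\leftarrow R(t;x,y)$ creates two tids for $P(a)$, and adding a renamed copy of the rule creates four. The core has one in either case. With the head $\exists z\,\{P(z;x),\mathit{From}(z,t)\}$, the core multiplicity is two, however often the rule is repeated. □

**Example 5.** Consider the warded program

$$
\begin{aligned}
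\exists z\, P(z;x)&\leftarrow S(x)\\
\exists z_1z_2\,\{L(z,z_1),R(z,z_2),P(z_1;y),P(z_2;y)\}&\leftarrow P(z;x),E(x,y)\\
\{L(z,z),R(z,z)\}&\leftarrow P(z;x),E(x,x).
\end{aligned}
$$

Let $D$ consist of $S(a_0)$, an $E$-path $a_0,\dots,a_n$, and $E(a_n,a_n)$. The chase is infinite. Its core consists of $D$ and a complete binary tree of depth $n$ with loops at the leaves. So $P(a_n)$ has core multiplicity $2^n$. □

## 4 Decidability and Complexity of Cores

**Theorem 6.** *Fix a warded program $\Pi$ and a CQ $q$. Given a database $D$, one can decide in polynomial time whether $\mathit{Chase}(\Pi,D)$ has a finite core. If it does, the core has at most $2^{\mathrm{poly}(|D|)}$ atoms, and one can compute in polynomial time*

1. *an acyclic system of definitions that unfolds to the core, each defining an instance as a union of explicit atoms and renamed copies of earlier instances;*
2. *all core multiplicities and the number of matches of $q$ in the core, in binary.*

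Matches of a CQ with safe negation can be counted by inclusion–exclusion over its negated atoms. Hence:

**Corollary 7.** *For a fixed warded program without negation, termination of the core chase on a given database is decidable in polynomial time. If it terminates, any fixed Boolean CQ with safe negation can be evaluated on its result in polynomial time.*

For the rest of this section, fix $\Pi$, $q$ and $D$, and let $C$ be the set of their constants. Let $\ell\geq 1$ bound the number of atoms in $q$ and in any rule head. Let $w\geq 1$ bound the arities and the number of variables in any head. Put

$$d=\ell w+1,\qquad m=\ell\,(1+w+\dots+w^d).$$

These numbers do not depend on $D$.

### 4.1 Reduction to Linear Rules

We first evaluate everything outside the wards. Take a rule $\exists\bar z\,H\leftarrow B$ of $\Pi$ and a map $\theta$ from its harmless variables to $C$. Call $\theta$ *admissible* if, after applying it, the positive body atoms other than the ward have a joint match in $\mathit{Chase}(\Pi,D)$ and no negated atom belongs to $\mathit{Chase}(\Pi,D)$.

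For each admissible $\theta$, let $\Sigma$ contain the rule $\exists\bar z\,\theta(H)\leftarrow\theta(A)$, where $A$ is the ward. If the rule has no dangerous variable, it has no ward and the new body is empty. The facts of $D$ are also added to $\Sigma$, as rules with empty bodies.

A *pattern* is a finite set of atoms over $C$, nulls and variables. It *holds* in an instance if some substitution of its variables makes it a subset. We write $\alpha\vdash\beta$ if, for every homomorphism $g$ from $\alpha$ to a model of $\Sigma$, there is a homomorphism from $\beta$ to that model which agrees with $g$ on the nulls common to $\alpha$ and $\beta$.

**Lemma 8.** *The set $\Sigma$ is computable in polynomial time, and $\mathit{Chase}(\Pi,D)$ is a universal model of $\Sigma$. For patterns with at most $m$ atoms, $\alpha\vdash\beta$ is decidable in polynomial time.*

If the body of a rule of $\Sigma$ matches an atom $A$, we call the instantiated head a *requirement* of $A$. It is a pattern with at most $\ell$ atoms.

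### 4.2 Sites and Pieces

A site is a bounded description of a null and its surroundings. A piece is a finite instance that can be attached there.

**Definition 9.** A *site* $\sigma=(\alpha,y)$ consists of a pattern $\alpha$ with at most $m$ atoms and a null $y$ of $\alpha$. The other nulls of $\alpha$ are its *ports*. There is also a *root site*, with $\alpha=\emptyset$, no $y$ and no ports.

A *demand* of $\sigma$ is a pattern $\beta$ with at most $\ell$ atoms, all of whose nulls occur in $\alpha$, such that $\alpha\vdash\beta$. The *context* $W_\sigma$ is the union of the demands that do not contain $y$, each taken once up to renaming of variables, and each with its variables replaced by fresh nulls. The context of the root site is empty.

A *piece* for $\sigma$ is a finite instance $K$, whose nulls other than the ports are called *inner*, such that:

- **(P1)** every atom of $K$ contains an inner null, unless $\sigma$ is the root site;
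- **(P2)** $\alpha\vdash K$;
- **(P3)** all demands of $\sigma$ and all requirements of atoms of $K$ hold in $K\cup W_\sigma$.

Up to renaming, there are polynomially many sites, each with polynomially many demands. A piece for the root site is a finite universal model of $\Sigma$, because the heads of the rules with empty bodies are among its demands.

Pieces are built from other pieces as follows. An *option* for $\sigma$ is a site $(\alpha',z)$ such that its ports occur in $\alpha$, the null $z$ does not, and $\alpha\vdash\alpha'$. Let $A_\sigma$ be the set of variable-free atoms that contain $y$ and are demands of $\sigma$. For the root site, omit the condition on $y$.

Let $G$ be a finite family of pieces for options of $\sigma$, whose inner nulls are fresh and pairwise disjoint. Put

$$K(G)=A_\sigma\cup\bigcup G.$$

We call $G$ *sufficient* if every demand of $\sigma$ holds in $K(G)\cup W_\sigma$.

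**Lemma 10.** *If $G$ is sufficient, then $K(G)$ is a piece for $\sigma$.*

### 4.3 The Pieces of the Core

Suppose that the finite core $M=\mathit{Core}(\Pi,D)$ exists. Two nulls are *adjacent* if they occur in a common atom of $M$.

Consider a rooted tree whose non-root nodes are the nulls of $M$. For a null $y$, let $N_y$ be the set of nulls in the subtree at $y$. Let $K_y$ be the set of atoms of $M$ containing a null of $N_y$, and let $F_y$ be the set of the other nulls of $K_y$. At the root we put $K_y=M$ and read $F_y\cup\{y\}$ as empty.

**Lemma 11.** *There is such a tree, with a site $\sigma_y$ at each node and the root site at the root, that satisfies the following.*

1. *For every null $y$, the set $N_y$ is connected, and $\sigma_y=(\alpha_y,y)$ has the ports $F_y$. The pattern $\alpha_y$ holds in $M$. Some demand $\eta_y$ of $\sigma_y$ contains all nulls of $F_y\cup\{y\}$ and satisfies $\eta_y\vdash K_y$.*
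2. *For every node $y$ and child $z$, the site $\sigma_z$ is an option for $\sigma_y$, and $K_z$ is a piece for $\sigma_z$. These pieces share no inner nulls. Their family $G$ is sufficient, and $K(G)=K_y$.*

*Proof Idea.* We split $M$ recursively, each time removing the oldest null of a connected component. The site of a null records a bounded part of its history in the chase. □

**Lemma 12.** *For every node $y$ and every piece $K$ for $\sigma_y$, there is an injective homomorphism $K_y\to K$ that fixes $F_y\cup\{y\}$ and sends nulls to nulls.*

*Proof Idea.* We attach $K$ to $M$ and map $K_y$ into the union, starting in $K$. Since $M$ is a core, the map is injective. It therefore cannot leave $K$ through a port. □

Thus $K_y$ is the unique smallest piece for its site, up to renaming of inner nulls. In particular, no site repeats along a branch, even up to renaming: the lower occurrence would give a piece with fewer inner nulls. This consequence parallels the forbidden repetition of types in [14].

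### 4.4 Computing the Core

To *prune* a sufficient family, examine its members once each, in order of non-increasing number of atoms. Delete a member whenever the remaining family is still sufficient. A *copy* of $K_z$ is obtained by renaming its inner nulls.

**Lemma 13.** *Let $G$ be a family of pieces for options of $\sigma_y$ that contains a copy of $K_z$ for every child $z$ of $y$. Then $G$ is sufficient, and pruning leaves exactly one copy of each $K_z$ and nothing else.*

The algorithm keeps a table with one entry for each of the $N$ sites up to renaming. Initially all entries are undefined. In each of $N$ rounds, it recomputes the entry of every site $\sigma$:

1. Form $G$ by taking, for each option of $\sigma$, a copy of its entry from the previous round, if that entry is defined.
2. If $G$ is sufficient, prune it and store $K(G)$. Otherwise the entry is undefined.

*Proof Idea for Theorem 6.* Every defined entry is a piece, so a defined root entry certifies a finite core. Conversely, if the finite core exists, Lemma 13 finds its pieces level by level. Entries are stored by pointers, together with the numbers of matches of small patterns. □

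## 5 Expressive Power and Multiset Operations

A *bag query* maps each database over a fixed schema to a finite multiset of tuples over its constants, and commutes with renamings of constants. In this section, the constants of a program do not occur in its inputs. A database is *ordered* if it includes a successor relation on its constants, with first and last element.

**Theorem 14.** *On ordered databases, a bag query is given by the core multiplicities of a warded program that always has a finite core iff its multiplicities are computable in binary in polynomial time.*

This includes the monus difference $\ominus$ and the minimum intersection $\cap_{mb}$ of [6]. It does not include all of Datalog with derivation-tree semantics.

**Example 15.** Take the rules $P(x)\leftarrow S(x)$, $Q(x)\leftarrow P(x)$ and $P(y)\leftarrow P(x),Q(x),E(x,y)$. With two copies of $S(a_0)$ and an $E$-path $a_0,\dots,a_n$, the atom $P(a_n)$ has $2^{2^n}$ derivation trees. By Theorem 6, no warded program produces these multiplicities in finite cores. The example also shows that the polynomial bound for MULTIPLICITY in [6] has to be read as a bound on arithmetic operations. □

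The situation changes if a program may hide predicates. Let $O$ be a set of *output* predicates containing $P$. The *output core* is the finite core equivalent to the restriction of $\mathit{Chase}(\Pi,D)$ to $O$, if there is one. Multiplicities are read off as in Definition 3. As there, only nulls are counted, so an atom $P(\bot;\bar a)$ with a constant $\bot$ can absorb unwanted tids.

**Theorem 16.** *A bag query is computable iff it is given by the output cores of a warded program that has an output core on every database. No order is needed. Moreover, for some fixed warded program and set $O$, it is undecidable whether a given database has an output core.*

*Proof Idea.* The chase builds an infinite tree of words. An edge of this tree can be folded onto $\bot$ only if an attached infinite sequence of atoms maps to a run of an automaton that finds an error in the word. The valid computations of a Turing machine therefore survive, and they protect the right number of tids. The attached sequences are themselves cut to finite length by timers of decreasing size. □

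Output cores thus express every combination of derivation-tree semantics with multiset relational algebra, including $\ominus$ and $\cap_{mb}$, as long as multiplicities are finite. This does not decide the inexpressibility conjecture of [6], which concerns the chase itself.

Finite instances equivalent to a restriction of the chase were studied for OWL 2 QL in [3]. The use of a hidden predicate to synchronize two paths appears in the undecidability proofs of Jung, Lutz and Marcinkowski [13]. The completeness result of [7] concerns homomorphism-closed set queries and rules with unrestricted joins.

## 6 Conclusions and Future Work

Finite cores of warded programs can be recognized, constructed in compressed form and counted in polynomial time in the data. This gives a tractable bag semantics that is independent of the chase variant. Tractability depends on keeping all predicates visible.

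Several questions remain. Our semantics is undefined when the core is not finite, and one would like to compute the least number of tids over infinite universal models. The degree of our polynomial is large, and we have not determined the combined complexity. We also leave open the expressive power of core multiplicities on unordered databases, and the extension to equality-generating dependencies.

## A Proofs for Section 4

**Proof of Lemma 8.** Admissibility is tested by fixed CQs, so Fact 1 yields $\Sigma$ in polynomial time.

After applying an admissible $\theta$, the ward shares no variable with the rest of the body. Any match of the ward therefore extends to a match of the body, and $\mathit{Chase}(\Pi,D)$ is a model of $\Sigma$. Conversely, every step of this chase uses an admissible $\theta$ and is an application of a rule of $\Sigma$. By induction on the steps, the chase maps into every model of $\Sigma$.

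To test $\alpha\vdash\beta$, freeze the nulls and variables of $\alpha$ as new constants. Chase the result with $\Sigma$ and ask for $\beta$, with the common nulls frozen in the same way. This chase is produced by a fixed program: for each rule $\rho$ of $\Pi$, replace the body outside the ward by one atom $S_\rho$ over the harmless variables, and store the admissible maps in the database as $S_\rho$-facts. That program is warded. There are finitely many shapes of $\beta$, with its constants treated as an answer tuple, so Fact 1 applies. □

**Proof of Lemma 10.** (P1) is immediate.

For (P2), take a homomorphism from $\alpha$ to a model of $\Sigma$. It maps $A_\sigma$ into the model. For each member of $G$, first choose a value for the null $z$ of its option, using $\alpha\vdash\alpha'$. Then choose values for its other inner nulls, using (P2) for that member. The choices for different members are independent.

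For (P3), the demands hold by sufficiency, and the requirements of atoms in $A_\sigma$ are demands. Let $L\in G$ be a piece for an option $\tau=(\alpha',z)$. Every demand of $\tau$ without $z$ is a demand of $\sigma$. Hence $W_\tau$ maps into $K(G)\cup W_\sigma$, fixing the ports of $\tau$. Extend this map by the identity on $L$. The requirements of atoms of $L$ hold in $L\cup W_\tau$, so they hold in $K(G)\cup W_\sigma$. □

**The chase forest.** Arrange the chase of $\Sigma$ as a forest of *steps*. Each rule with an empty body gives a root. Each step $s$ has an instantiated head $H(s)$, and one child for every pair of an atom in $H(s)$ and a rule whose body matches it. The nulls of $H(s)$ are either fresh, and then *born* at $s$, or *inherited* from the parent. The steps containing a null $u$ form a subtree rooted at its birth step $b(u)$.

The union $T$ of all heads is a universal model of $\Sigma$, and hence is equivalent to $\mathit{Chase}(\Pi,D)$. Choosing witnesses from the top down gives:

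**(E)** Every homomorphism from $H(s)$ to a model of $\Sigma$ extends to the heads of all descendants of $s$.

Draw an arc from $s$ to $b(u)$ for every null $u$ inherited by $s$. Let $U_j(s)$ be the set of steps reachable from $s$ by at most $j$ arcs. It consists of $s$ and some of its ancestors. Let $\Gamma(s)$ be the union of the heads of the steps in $U_d(s)$. It has at most $m$ atoms.

**Lemma 17.** *If a pattern $\beta$ with at most $\ell$ atoms holds in $T$, and all its nulls occur in $H(s)$, then $\Gamma(s)\vdash\beta$.*

*Proof.* Write $U_j$ for $U_j(s)$. Fix a match of $\beta$ in $T$. Its image contains at most $\ell w$ nulls. For $1\le j\le d$, let $B_j$ be the set of nulls born in $U_{j+1}\setminus U_j$. These $d>\ell w$ sets are disjoint, so we can fix $j$ such that the image avoids $B_j$.

Let $g$ map $\Gamma(s)$ to a model $W$ of $\Sigma$. Define homomorphisms $g_t:H(t)\to W$ for all steps $t$, from the top down. If $t\in U_j$, use $g$. Otherwise keep the parent's values on the inherited nulls, and choose witnesses in $W$ for the fresh ones.

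The value of a null $u$ can change between a parent and a child only if the child lies in $U_j$ and inherits $u$. In that case $b(u)\in U_{j+1}$. If $u\notin B_j$, then $b(u)\in U_j$, so $u$ has the value $g(u)$ from its birth onwards and no change occurs.

The maps $g_t$ therefore combine to a homomorphism on the atoms of $T$ that avoid $B_j$. It agrees with $g$ on the nulls of $H(s)$, which are born in $U_1\subseteq U_j$. Compose it with the match of $\beta$. □

**Proof of Lemma 11.** By Fact 2, assume that $M\subseteq T$ and that some homomorphism $T\to M$ fixes $M$. A pattern whose nulls lie in $M$ then holds in $M$ iff it holds in $T$. In particular, $M$ is a model of $\Sigma$.

*The tree.* Order the nulls of $M$ by the depth of their birth steps, breaking ties arbitrarily. Let $N_y$ be the connected component of $y$ among the nulls $\ge y$. All nulls of $F_y$ are then smaller than $y$.

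Each component of $N_y\setminus\{y\}$ equals $N_z$ for its least null $z$, because its neighbours are $y$ or lie in $F_y$. These nulls $z$ are the children of $y$, and $F_z\subseteq F_y\cup\{y\}$. The children of the root are the least nulls of the components of $M$. Hence $K_y$ consists of the sets $K_z$, which share no inner nulls, and of the atoms over $C\cup F_y\cup\{y\}$ that contain $y$. At the root, the latter are replaced by the null-free atoms.

*Item 1.* Let $S$ be the subtree of steps rooted at $b(y)$. If a null is born in $S$, every atom containing it lies in a head in $S$. Any null of such a head is either born in $S$, or is inherited by $b(y)$ and so is smaller than $y$. By connectivity, all of $N_y$ is born in $S$, and $K_y$ lies in the heads of $S$. A null of $F_y$ is smaller than $y$ and cannot be born strictly below $b(y)$. It therefore occurs in $H(b(y))$.

Obtain $\alpha_y$ from $\Gamma(b(y))$, and $\eta_y$ from $H(b(y))$, by replacing the nulls outside $F_y\cup\{y\}$ with variables. Then $\alpha_y$ holds in $T$, hence in $M$. Its subset $\eta_y$ is a demand, and $\eta_y\vdash K_y$ by (E).

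Together with Lemma 17, we also obtain:

**(D)** The demands of $\sigma_y$ are exactly the patterns with at most $\ell$ atoms and nulls in $F_y\cup\{y\}$ that hold in $M$.

At the root, (D) follows from the universality of $M$.

*Item 2.* Let $z$ be a child of a null $y$. Then $b(z)\in S$. An arc leaving $S$ ends at the birth step of a null inherited by $b(y)$. Therefore
$$U_d(b(z))\subseteq S\cup U_d(b(y)).$$
By (E), a homomorphism from $\Gamma(b(y))$ to a model extends to the heads of $S$. No conflict arises, since nulls born strictly below $b(y)$ do not occur in $\Gamma(b(y))$. The extension covers $\Gamma(b(z))$, so $\alpha_y\vdash\alpha_z$ and $\sigma_z$ is an option. For a child $z$ of the root, $\emptyset\vdash\alpha_z$ because $T$ is universal.

By (D), $K_y$ is the union of $A_{\sigma_y}$ and the sets $K_z$. For sufficiency, take a demand and a match of it in $M$. At the root this is all that is needed. Otherwise, consider the atoms of the image outside $K_y$. They contain no null of $N_y$. Replacing their nulls outside $F_y$ by variables gives, by (D), a demand without $y$, which has a copy in $W_{\sigma_y}$. These atoms share only constants and ports with $K_y$. We thus obtain a match in $K_y\cup W_{\sigma_y}$.

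Finally, Lemma 10 and induction from the leaves show that every $K_y$ is a piece. □

**Proof of Lemma 12.** At the root, $K$ is a universal model and Fact 2 applies.

Let $y$ be a null. Rename the inner nulls of $K$ apart from $M$, obtaining $K'$, in which $y$ has become $y'$. Put $M'=M\cup K'$.

By (D), the context $W_{\sigma_y}$ maps into $M$, fixing $F_y$. By (P3), $M'$ is therefore a model of $\Sigma$, and $\eta_y$ holds in it with $y'$ in place of $y$. Since $\alpha_y$ holds in $M$, (P2) gives a homomorphism $M'\to M$. So $M'$ is equivalent to $M$.

From $\eta_y\vdash K_y$ we get a homomorphism $e:K_y\to M'$ that fixes $F_y$ and sends $y$ to $y'$. Extend it to $M$ by the identity outside $N_y$. By Fact 2, it is injective and sends nulls to nulls. In particular, it sends no null of $N_y$ to a port or a constant.

If $e(u)$ is an inner null of $K'$, every atom containing $u$ is mapped into $K'$. The neighbours of $u$ in $N_y$ are then also mapped to inner nulls of $K'$. Starting from $y$ and using the connectivity of $N_y$, we get $e(K_y)\subseteq K'$. Undo the renaming. □

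**Proof of Lemma 13.** By Lemma 11, any family containing a copy of every $K_z$ is sufficient. We show that pruning preserves this property.

First, for distinct children $z$ and $z'$, there is no homomorphism $K_z\to K_{z'}$ that fixes $F_y\cup\{y\}$. Extended by the identity, it would be an endomorphism of the finite core $M$ whose image omits $z$.

Next, while the property holds, a member that is examined and kept must be the only copy of some $K_z$ at that time. Otherwise the family without it would be sufficient.

Now suppose that a copy $L$ of $K_z$ is deleted, leaving $G'$. By Lemmas 10 and 12, there is an injective homomorphism $e:K_y\to K(G')$ that fixes $F_y\cup\{y\}$ and sends nulls to nulls. It sends $N_z$ to inner nulls of members of $G'$. Since $N_z$ is connected, $e(K_z)$ lies in a single member $L'$.

If $L'$ had been examined, it would have been the only copy of some $K_{z'}$. As $L$ was present at that time, $z'\ne z$, which contradicts the first observation. So $L'$ has not been examined, and
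$$|L'|\le |L|=|K_z|.$$
By injectivity, $e(K_z)=L'$. Thus $G'$ still contains a copy of $K_z$.

At the end, every remaining member has been examined and kept, which proves the lemma. □

**Proof of Theorem 6.** *Correctness.* By Lemma 10, every defined entry is a piece. If the root entry is defined, there is a finite universal model, and so the finite core exists.

Conversely, suppose that $M$ exists. We claim that, for a node $y$ of height $h$, the entry of $\sigma_y$ has $|K_y|$ atoms from round $h+1$ onwards. By Lemma 12, it is then isomorphic to $K_y$ over the ports, however the site is renamed onto $\sigma_y$. The claim follows by induction on $h$: the family formed for $\sigma_y$ contains a copy of each $K_z$, and Lemma 13 applies. No site repeats along a branch, so the root has height less than $N$. After $N$ rounds, its entry is isomorphic to $M$.

*Running time.* Demands, contexts and options are computable in polynomial time by Lemma 8. We store $K(G)$ as $A_\sigma$, together with pointers to entries of the previous round and the assignments of their ports. Let $p$ be a polynomial bound on $|A_\sigma|$ plus the number of options. An entry of round $i$ has at most $p^i$ atoms. All sizes and match counts below therefore have polynomially many bits.

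With an entry $K$ we store $|K|$. For every pattern $\beta$ with at most $\ell$ atoms whose nulls are ports, we also store the number $\#(\beta,K)$ of matches in $K$ that send all variables to inner nulls.

To count the matches of a pattern with at most $\ell$ atoms in $K(G)\cup W_\sigma$, we classify them. For each variable, record its value if that is a constant, a null of $\alpha$ or a null of $W_\sigma$. Otherwise record the member of $G$ in which its value is an inner null. There are polynomially many classes.

Fix a class and substitute the recorded values. By (P1), an atom left without variables must lie in $A_\sigma\cup W_\sigma$. Every other atom must have all its variables assigned to one member $L$, and its nulls must be ports of $L$. If these conditions fail, the class is empty. Otherwise its size is
$$\prod_{L\in G}\#(\beta_L,L),$$
where $\beta_L$ collects the atoms assigned to $L$.

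This decides sufficiency in polynomial time. Omitting $W_\sigma$, and allowing only $y$ as a recorded value, gives the numbers $\#(\beta,K(G))$. At the root, the context is empty, and we obtain the number of matches of $q$ and the multiplicities $\#(\{P(x;\bar a)\},M)$. □

## B Proofs for Section 5

**Proof of Theorem 14.** One direction is Theorem 6. For the other, represent bit positions by tuples $\bar\imath$ of fixed length over the ordered domain, extended by two program constants. Stratified Datalog captures polynomial time on ordered databases [1]. It can therefore define $\mathit{Zero}$ and $\mathit{Succ}$ on positions, and a predicate $\mathit{Bit}(\bar x,\bar\imath)$ saying that bit $\bar\imath$ of the multiplicity of $\bar x$ is 1. Add the warded rules

$$
\begin{aligned}
\exists z\,\{\mathit{Top}(z,\bar x,\bar\imath),V(z,\bar x,\bar\imath)\}&\leftarrow \mathit{Bit}(\bar x,\bar\imath)\\
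\exists z_1z_2\,\{L(z,z_1),R(z,z_2),V(z_1,\bar x,\bar\jmath),V(z_2,\bar x,\bar\jmath)\}&\leftarrow V(z,\bar x,\bar\imath),\mathit{Succ}(\bar\jmath,\bar\imath)\\
P(z;\bar x)&\leftarrow V(z,\bar x,\bar\imath),\mathit{Zero}(\bar\imath).
\end{aligned}
$$

A 1-bit at position $i$ creates a binary tree with $2^i$ leaves. An endomorphism fixes the roots because of $\mathit{Top}$, and then all other nodes because of $L$ and $R$. So the chase is a finite core with the required multiplicities. □

**Proof of Theorem 16.**

*Output cores are computable.* Let $T_O$ be the restriction to $O$ of the instance $T$ from Appendix A. Enumerate finite instances $J$ until one is equivalent to $T_O$, and take its core. Testing $J\to T_O$ is CQ answering.

To test $T_O\to J$, consider pairs $(A,g)$, where $A$ is an atom over $C$ and nulls, and $g$ sends its nulls to terms of $J$ or to a dummy term. Up to renaming there are finitely many pairs. Compute the largest set $X$ such that every $(A,g)\in X$ satisfies two conditions:

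- if $A$ is an output atom, then $g(A)\in J$;
- for each rule of $\Sigma$ applicable to $A$, the map $g$ extends to the fresh nulls so that every head atom, with the restricted map, is in $X$.

By the forest structure, $T_O\to J$ holds iff the head of each rule with an empty body can be placed in $X$ in the same way.

For the converse, fix a computable bag query. On a database $D$, let $f(\bar a)$ be the required multiplicity of $\bar a$.

*Transcripts.* We use a deterministic Turing machine whose letters and states are tuples of constants of fixed length, and whose transitions are defined by equality tests (compare the domain Turing machines in [1]). Its input is
$$[\bar a]\;\mathtt I^{k-1}\;e_1\cdots e_n,$$
where $[\bar a]$ and $\mathtt I$ are letters, and $e_1,\dots,e_n$ lists the facts of $D$ without repetition. It halts, and accepts iff $k\le f(\bar a)$. Such a machine exists. It replaces constants by numbers in order of first occurrence, and then runs an ordinary machine for the query. The result does not depend on the listing, since the query commutes with renamings.

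A *transcript* for $(\bar a,k)$ is a word $\gamma_0\#\gamma_1\#\cdots$. Here $\gamma_0$ is such an input, and $\gamma_1,\gamma_2,\dots$ are the subsequent configurations, each one cell longer than the last. The transcript ends at the first letter carrying a halting state. The facts, the separator $\#$ and the letters used for $\gamma_1,\gamma_2,\dots$ are *work letters*. We keep them distinct from $[\bar a]$ and $\mathtt I$.

*Live words.* Add a timer letter $\ast$. The work letters and $\ast$ are called *checked*. For each checked letter $a$, add an *opening* letter $\langle a\rangle$. Cutting a word $v$ before each opening letter splits it into *blocks*, and $\lambda(v)$ denotes the length of the last block. The *live* words are generated as follows.

- Every prefix of a transcript for $(\bar a,k)$ with $1\le k\le f(\bar a)+1$ is live.
- If $v$ is live, nonempty and does not end in an opening letter, then each $v\langle a\rangle$ is live.
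- If $v$ is live and has at least two blocks, then $v\ast$ is live provided its last block is shorter than the preceding one.

There are finitely many live words, because block lengths strictly decrease from the second block onwards.

*The checker.* We use a nondeterministic automaton with two heads, both starting at the right end of a word $v$. Each instruction names a head, a letter and a set of successor instructions. It moves that head one place to the left across that letter, and blocks if the letter does not match. A special instruction $\mathit{ok}$ moves no head and is its own only successor. The start instructions depend on a checked letter $a$. The checker *accepts* $(v,a)$ if it can reach $\mathit{ok}$.

We need it only for nonempty live $v$, with $a=\ast$ iff $v$ has several blocks. On these inputs it can be made to satisfy:

**(C)** It accepts iff $va$ is not live, and every run of $5\lambda(v)$ moves has reached $\mathit{ok}$.

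The checker guesses and verifies which of the following cases applies.

- *The word $v$ is one block without $\#$.* It accepts if $a$ is a fact already in $v$, or $a=\#$ and some guessed fact of $D$ is missing from $v$, or $a$ is neither a fact of $D$ nor $\#$.
- *The word $v$ is one block containing $\#$.* It accepts if $v$ ends in a halting letter or $a$ is not the correct next letter. That letter is determined by the last letter of $v$ and the three neighbouring letters one configuration earlier. To find these, head 1 moves to the last $\#$. Both heads then move alternately while head 1 crosses the previous configuration, which brings head 2 to the required place.
- *The word $v$ has several blocks.* Let $j=\lambda(v)$. Head 1 crosses the last block. Head 2 then crosses it too, counting off moves of head 1, to test whether the preceding block has length at most $j+1$.

At most $2\lambda(v)$ moves precede $\mathit{ok}$ or blocking in the first two cases, and at most $3j+1$ in the third. This gives (C).

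*The program.* Letters and instructions are tuples of constants of fixed length, and we write one variable for each such tuple. The following null-free predicates are first-order definable from $D$ and program constants, and hence definable in stratified Datalog:

- $\mathit{Tuple}$ (all candidate answers), $\mathit{Letter}$, $\mathit{Work}$, $\mathit{Opening}$, $\mathit{Accepting}$ (letters carrying the accepting state) and $\mathit{Instr}$;
- $\mathit{Init}(a,t)$, saying that $t$ is a start instruction for $a$;
- $\mathit{Step}_i(t,a,t')$, saying that $t$ moves head $i$ across $a$ and has the successor $t'$;
- $\mathit{Rest}_i(t,t')$, saying that $t$ does not move head $i$ and has the successor $t'$.

Let $o,\bot,0,1$ be program constants. We add the following rules, for $i=1,2$.

1. $\exists x\,\{\mathit{Root}(x,\bar a),P(\bot;\bar a),\mathit{Chain}(x,\bar a),\mathit{Par}(o,[\bar a],x)\}\leftarrow \mathit{Tuple}(\bar a)$
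2. $\exists y\,\{P(y;\bar a),\mathit{Yes}(y,\bot),\mathit{Chain}(y,\bar a),\mathit{Par}(x,\mathtt I,y),\mathit{Node}(x,y)\}\leftarrow \mathit{Chain}(x,\bar a)$
3. $\exists y\,\{\mathit{Link}(x,a,y),\mathit{Node}(y,g),\mathit{New}(g,a,y)\}\leftarrow \mathit{Node}(x,g),\mathit{Work}(a)$
4. $\mathit{Yes}(g,y)\leftarrow \mathit{New}(g,a,y),\mathit{Accepting}(a)$
5. $\exists s\,c\,\{\mathit{Edge}(x,a,y,s),\mathit{Par}(x,a,y),\mathit{Edge}(x,\langle a\rangle,c,\mathit{ok}),\mathit{Par}(x,\langle a\rangle,c),\mathit{Run}(x,c,x,x,s)\}\leftarrow \mathit{Link}(x,a,y)$
6. $\exists\,\cdots\;\{\mathit{Flag}(c,\varphi),\mathit{Link}(c',\ast,c''),\mathit{Run}(c',c'',x_1',x_2',s')\}\cup Z\leftarrow \mathit{Run}(c,c',x_1,x_2,s)$
7. $\{\mathit{Par}(x,a,\bot),\mathit{Par}(\bot,a,\bot),\mathit{Pos}(x),\mathit{Pos}(y),\mathit{Flag}(y,0)\}\leftarrow \mathit{Par}(x,a,y)$
8. $\mathit{Edge}(x,a,\bot,t)\leftarrow \mathit{Link}(x,a,y),\mathit{Init}(a,t)$
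9. $\mathit{Edge}(y,a',\bot,\mathit{ok})\leftarrow \mathit{Par}(x,a,y),\mathit{Opening}(a),\mathit{Opening}(a')$
10. $\mathit{Move}_i(0,y,t,x,t')\leftarrow \mathit{Par}(x,a,y),\mathit{Step}_i(t,a,t')$
11. $\mathit{Move}_i(0,x,t,x,t')\leftarrow \mathit{Pos}(x),\mathit{Rest}_i(t,t')$
12. $\mathit{Move}_i(1,x,t,\bot,\mathit{ok})\leftarrow \mathit{Pos}(x),\mathit{Instr}(t)$
13. $\{\mathit{Edge}(\bot,a,\bot,t),\mathit{Yes}(\bot,\bot),\mathit{Flag}(\bot,1)\}\leftarrow \mathit{Letter}(a),\mathit{Instr}(t)$

In rule 6, all variables absent from the body are existential. The set $Z$ consists of five consecutive *moves* from $(x_1,x_2,s)$ to $(x_1',x_2',s')$, through fresh intermediate triples. A move from $(y_1,y_2,r)$ to $(y_1',y_2',r')$ consists of the atoms
$$\mathit{Move}_i(\varphi,y_i,r,y_i',r')\quad\text{and}\quad \mathit{Move}_i(1,y_i,r,\bot,\mathit{ok}),\qquad i=1,2.$$

Each body has at most one atom with affected positions, so the program is warded. Let
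$$O=\{\mathit{Root},P,\mathit{Yes},\mathit{Edge},\mathit{Flag},\mathit{Move}_1,\mathit{Move}_2\},$$
and let $J$ be the restriction of the chase to $O$.

The $\mathit{Par}$-atoms without $\bot$ form a tree with root $o$. Distinct nodes spell distinct words, and we identify nodes with their words. The tids of $P(\bar a)$ that are nulls are the nodes $u_k=[\bar a]\mathtt I^k$ with $k\ge1$.

Each atom $\mathit{Link}(v,a,va)$ generates a *probe*: an infinite sequence of stages of five moves each, starting at $(v,v,s)$. Stage $j\ge0$ has a flag $\varphi_j$ attached to the *timer node* $c_j$. Here $c_0=v$, and $c_j=v\langle a\rangle\ast^{j-1}$ for $j\ge1$.

*Claim 1. Let $h$ be an endomorphism of $J$, and let $\mathit{Link}(v,a,va)$ be derived with $va$ live. If $h$ fixes $v$, it fixes $va$.*

We use induction on $n=\lambda(v)$. The timer nodes $c_0,\dots,c_{n-1}$ are live, and $h$ fixes them. Indeed, if $n\ge2$, then $v$ does not end in an opening letter, so the only $\mathit{Edge}$-atom beginning with $v,\langle a\rangle$ leads to $c_1$. The step from $c_j$ to $c_{j+1}$ is the induction hypothesis, as $\lambda(c_j)=j<n$.

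Suppose that $h$ moves $va$. Then $\mathit{Edge}(v,a,va,s)$ is mapped to an atom from rule 8, so $h(s)$ is a start instruction for $a$. A $\mathit{Move}$-atom with a constant source instruction comes from rules 10–12, and so has flag 0 or 1. Flag 1 is excluded in the first $n$ stages, because $\mathit{Flag}(c,1)$ holds only for $c=\bot$. By induction along the probe, its first $5n$ moves are mapped to a run of the checker on $(v,a)$. By (C), the word $va$ is not live. This contradiction proves the claim.

It follows that every endomorphism fixes $u_1,\dots,u_{f(\bar a)}$. It fixes $u_0=[\bar a]$ because of $\mathit{Root}$. If it fixes $u_{k-1}$ and $k\le f(\bar a)$, then by Claim 1 it fixes an accepting transcript $v$ for $(\bar a,k)$. The only $\mathit{Yes}$-atom ending in $v$ is $\mathit{Yes}(u_k,v)$, so it fixes $u_k$.

*Claim 2. The map $h$ that fixes the live nodes and sends all other nodes to $\bot$ extends to an endomorphism of $J$ with finite image.*

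Live words are closed under prefixes. By rule 7, $h$ therefore preserves $\mathit{Par}$ and $\mathit{Pos}$, and with them the output atoms of rules 7 and 9–12. It preserves those of rules 1, 2 and 8 by the atoms provided for $\bot$.

Consider $\mathit{Yes}(u_k,v)$ from rule 4. If $v$ is live, it is an accepting transcript, so $u_k$ is live too. Otherwise the image $\mathit{Yes}(h(u_k),\bot)$ is present. An edge with an opening letter is fixed, or is mapped to an atom from rule 9 or 13.

It remains to map the probe of each $\mathit{Link}(v,a,va)$. Let $c_0,\dots,c_{n-1}$ be its live timer nodes, with $n=0$ if $v$ is not live. In the stages $j\ge n$, send the flag to 1 and every newly created triple to $(\bot,\bot,\mathit{ok})$. Treat the initial triple and the earlier stages as follows.

- If $va$ is live, fix them, including their flags.
- If $v$ is live and $va$ is not, send the flags to 0 and follow an accepting run of the checker. Such a run exists by (C).
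- If $v$ is not live, send $s$ to $\mathit{ok}$.

In the three cases, $\mathit{Edge}(v,a,va,s)$ is mapped to itself, to an atom from rule 8, or to an atom from rule 13. All $\mathit{Flag}$-atoms are preserved. The moves before stage $n$ are fixed or are mapped to atoms from rules 10–12. In a later move with source $(y_1,y_2,r)$, both atoms for head $i$ are mapped to $\mathit{Move}_i(1,h(y_i),h(r),\bot,\mathit{ok})$. This is either an atom of that very move or comes from rule 12. Only finitely many nulls occur in the image, which proves the claim.

By Claim 2, the output core exists and embeds into $h(J)$, where $P(\bar a)$ has $f(\bar a)$ null tids. By Fact 2, the output core is also the image of an endomorphism of $J$, so it contains $u_1,\dots,u_{f(\bar a)}$. The multiplicity is therefore exactly $f(\bar a)$.

*Undecidability.* Use the same program with $\bar a$ empty and $f=0$. On a database with $n$ facts, let the machine simulate the $n$-th Turing machine on the empty tape and reject if it halts. Transcripts may now be infinite. If the simulated machine halts, Claim 2 gives an output core. Otherwise Claim 1, whose proof does not use finiteness, shows that every endomorphism of $J$ fixes infinitely many nulls. Then $J$ is not equivalent to any finite instance. □
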